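\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eqd}{\overset{d}{=}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Overlap Times in Tandem Queues:\\ When Does the Order of the Stations Matter?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the time that customers spend together in a tandem of infinite server queues depends on the order of the stations. Service times are positive and independent. We prove that the joint law of the total overlap time and the departure times is the same in every order, for all arrival times, if and only if the stations are identically distributed, all exponential, or all deterministic. With Poisson arrivals, invariance of the overlap law of each customer pair already forces one of these three cases, provided that the service times have an exponential moment. For two stations, finite means suffice, and only the mean overlap and the probability of no overlap need to be invariant. For any number of stations with finite means, we characterize invariance of the mean overlap in terms of renewal measures. For exponential stations, we also determine which weighted sums of overlap times have an invariant law.
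\end{abstract}

\section{Introduction}

A tandem queue models a service that is delivered in stages. When the stages can be performed in any sequence, it is natural to ask whether the sequence affects performance. For single server stations with unlimited waiting room, there are two classical situations in which the departure process is unaffected. One is deterministic service, treated by Avi-Itzhak \cite{avi} and Friedman \cite{friedman}. The other is exponential service, treated by Weber \cite{weber}. For infinite server stations the question seems empty, because a sojourn time is a sum of service times and the departure process never depends on the order.

The question returns once we keep track of who meets whom. The overlap time of two customers is the time they spend at the same station. It has been studied mainly for one station, see for example \cite{pp1,pp2,dimitriou,newman}. The work closest to ours is that of Gao and Pender \cite{gp}, who compute overlap distributions for two infinite server stations with the same exponential service distribution. They propose longer lines, unequal stations and general service times as extensions. As soon as the stations differ, they can be rearranged. Each station then plays two roles: it creates overlap, and it scatters the customers before they reach the next station.

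We determine when these two effects balance, so that the total overlap time does not depend on the order. The answer turns out to be the classical single server list, although no customer ever waits here. Moreover, we prove that the list is complete. To our knowledge, neither the question nor the classification has appeared before.

\subsection{Application to Facility Layout}

Overlap times serve as a measure of exposure to infection \cite{pp1,newman}. Consider a clinic whose patients pass through several rooms. Rearranging the rooms adds no service capacity and lengthens no visit, so it is an attractive way of reducing contact. Our results show that with exponential service it cannot change the law of the contact time of any pair of patients. They also show that this conclusion is exceptional, so an exponential model hides an effect that other random service times exhibit.

\subsection{Contributions of the Paper}
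\begin{itemize}
\item We classify the lines whose total overlap time is invariant under reordering (Theorem \ref{main}). No moment assumption is needed when departure times are included. For pair overlaps alone, we assume an exponential moment, or two stations with finite means. The necessity of the three cases is our main contribution.
\item For stations with finite means, we show that the mean overlaps are invariant exactly when the renewal measures of all stations have the same remainder (Theorem \ref{mean}). This class is strictly larger.
\item For exponential stations, we find the law of the total overlap of a pair (Proposition \ref{pair}) and all weighted sums of overlaps whose law is invariant (Theorem \ref{weights}).
\end{itemize}

\subsection{Organization of Paper}
Section \ref{model} sets up the model and states the classification. Section \ref{expo} treats exponential stations, and Section \ref{general} treats general ones. Section \ref{examples} gives examples and Section \ref{conclusion} concludes. The longest proof, that of the converse for two stations, is in the Appendix.

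\section{Total Overlap Times in a Tandem Network}\label{model}

\subsection{The Model and the Classification}

There are $N\ge2$ infinite server stations. Customer $i$ arrives at time $A_i$ and has service time $S_i^{(\ell)}$ at station $\ell$, with distribution $F_\ell$ on $(0,\infty)$. Service times are independent of each other and of the arrivals. Put $D_i^{(\ell)}=A_i+\sum_{j\le\ell}S_i^{(j)}$ and $T_i=D_i^{(N)}-A_i$. As in \cite{gp}, the overlap of customers $i$ and $j$ at station $\ell$ is
\[
O^{(\ell)}_{i,j}=\Big(\min\big(D_i^{(\ell)},D_j^{(\ell)}\big)-\max\big(D_i^{(\ell-1)},D_j^{(\ell-1)}\big)\Big)^+ .
\]
The total overlap times of a pair and of a finite group $I$ are
\[
O_{i,j}=\sum_{\ell=1}^N O_{i,j}^{(\ell)},\qquad O_I=\sum_{i,j\in I,\ i<j}O_{i,j}.
\]
We call a quantity \emph{invariant} if it is unchanged by every permutation of $F_1,\dots,F_N$. Whenever we write $O_{n,n+k}$, the arrivals are Poisson with one fixed rate $\lambda>0$.

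\begin{theorem}\label{main}
Consider the following statements.
\begin{enumerate}
\item[(a)] The distributions $F_1,\dots,F_N$ are all equal, all exponential, or all deterministic.
\item[(b)] For every finite group $I$ and all deterministic arrival times, the joint law of $O_I$ and $(D_i^{(N)})_{i\in I}$ is invariant.
\item[(c)] The law of $O_{n,n+k}$ is invariant for every $k\ge1$.
\end{enumerate}
Then (a) and (b) are equivalent, and they imply (c). Conversely, (c) implies (a) if $\E e^{\varepsilon T_1}<\infty$ for some $\varepsilon>0$, or if $N=2$ and $\E T_1<\infty$.
\end{theorem}

The proof is completed in Section \ref{anyN}.

\subsection{A Single Customer Pair}

Write $\Pb_t$ and $\E_t$ when two customers arrive with lag $A_2-A_1=t\in\mathbb R$, and abbreviate $O=O_{1,2}$. The law of $O$ is even in $t$. For fixed service times, $O$ is continuous in $t$ and
\begin{equation}\label{bound}
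0\le O\le T_1\mathbf 1\{-T_2<t<T_1\}.
\end{equation}
Let $f_\ell(z)=\E e^{-zS_1^{(\ell)}}$ for $\Re z\ge0$. By the reflection principle, $f_\ell$ cannot vanish on a segment of the imaginary axis. Hence any finite product of the functions $f_\ell(\ii\omega)$ is nonzero on a dense set of real $\omega$.

\begin{lemma}\label{lag}
If $\phi$ is bounded and measurable and $\E\phi(A_{n+k}-A_n)=0$ for all $k\ge1$ under Poisson arrivals, then $\phi=0$ almost everywhere on $(0,\infty)$.
\end{lemma}
\begin{proof}
The hypothesis says that $\int_0^\infty t^{k-1}e^{-\lambda t}\phi(t)\,dt=0$ for all $k$. So the Laplace transform of $\phi$ has zero Taylor series at $\lambda$, and it vanishes identically.
\end{proof}

\begin{lemma}\label{fourier}
If the service times have finite means, then for $\omega\ne0$,
\[
\int_{\mathbb R}e^{-\ii\omega t}\,\E_tO\,dt=\frac1{\omega^2}\sum_{\ell=1}^N|1-f_\ell(\ii\omega)|^2\prod_{j<\ell}|f_j(\ii\omega)|^2 .
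\]
\end{lemma}
\begin{proof}
Let $p_\ell(r)$ be the probability that a customer is at station $\ell$ at time $r$ after arrival. Its Laplace transform is $\hat p_\ell(z)=z^{-1}(1-f_\ell(z))\prod_{j<\ell}f_j(z)$. By independence, $\E_tO^{(\ell)}_{1,2}=\int p_\ell(r)p_\ell(r-t)\,dr$, whose Fourier transform is $|\hat p_\ell(\ii\omega)|^2$.
\end{proof}

\begin{lemma}\label{zero}
Let $N=2$, and let $S,S'\sim F_1$ and $R\sim F_2$ be independent. Then for $t\ge0$,
\[
\Pb_t(O=0)=\Pb\big(S+(R-S')^+\le t\big).
\]
\end{lemma}
\begin{proof}
Let $S,R$ be the service times of the first customer, and $S'$ the first service time of the second. There is no overlap at station 1 exactly when $S\le t$. In that case the second customer reaches station 2 later than the first, and there is no overlap there exactly when $S+R\le t+S'$.
\end{proof}

\section{Exponential Stations}\label{expo}

Throughout this section, $F_\ell$ is exponential with rate $\mu_\ell$.

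\subsection{The Distribution for a Pair}

For a pair, invariance can be read off from an explicit formula. We use the known embedding of a random walk with Laplace steps in Brownian motion, see for example Pitman and Tang \cite{pt}.

\begin{proposition}\label{pair}
Under $\Pb_t$ we have $O\eqd\frac12\big(|T_1-T_2|-|t|\big)^+$.
\end{proposition}
\begin{proof}
Suppose two customers enter a station of rate $\mu$ with lag $t$. They meet there with probability $e^{-\mu|t|}$. Given that they meet, twice their overlap is exponential with rate $\mu$, and their exit lag is independent of it, with density $\frac\mu2e^{-\mu|y|}$.

Let $B$ be a Brownian motion started at $t$, let $L$ be its local time at zero, and let $\Gamma$ be an independent exponential time with rate $\mu^2/2$. It is classical \cite{bs} that $B$ hits zero before $\Gamma$ with probability $e^{-\mu|t|}$, and that given this event, $L_\Gamma$ and $B_\Gamma$ are independent with the two laws above. Also, $B_\Gamma$ and the exit lag have the same unconditional law. By subtraction, their laws agree on the events of no hit and no meeting as well. Thus twice the overlap and the exit lag have the joint law of $(L_\Gamma,B_\Gamma)$.

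By the Markov property, the same holds for the whole line, with $\Gamma$ a sum of independent exponential times of rates $\mu_\ell^2/2$. L\'evy's theorem and the reflection principle give $L_r\eqd(|B_r-t|-|t|)^+$ for each fixed $r$. Since $B_\Gamma-t\eqd T_2-T_1$, the result follows.
\end{proof}

\begin{remark}
For two stations of rate $\mu$, we have $\Pb(|T_1-T_2|>y)=(1+\mu y/2)e^{-\mu y}$. With $\alpha=\lambda/(\lambda+\mu)$, this gives
\[
\Pb(O_{n,n+k}>x)=\alpha^ke^{-2\mu x}\big(1+\mu x+\tfrac12k(1-\alpha)\big).
\]
This agrees with \cite[Theorem 3.3]{gp} once the first term there is multiplied by $\frac12$, a factor that is dropped when the joint tail is differentiated.
\end{remark}

\subsection{Groups of Customers}

Exponential moments of $O_I$ are, up to simple factors, mixed moments of partition functions of the O'Connell--Yor polymer \cite{oy}, with the rates acting as drifts. Symmetry of integrable polymers in such parameters is a known phenomenon, see for example Petrov \cite{petrov}. The next proposition should be regarded as its queueing form. We give a direct proof of the version we need.

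\begin{proposition}\label{group}
Exponential stations satisfy statement (b) of Theorem \ref{main}.
\end{proposition}
\begin{proof}
It suffices to exchange two adjacent stations. We may condition on everything upstream, and the downstream stations see the two stations only through their exit times. So let $N=2$, with rates $\mu$ and $\nu$ and arrival times $a_i$. Fix $s\ge0$. The measure $\E[e^{-sO_I};(D_i^{(2)})_{i\in I}\in\cdot\,]$ has density $(\mu\nu)^{|I|}Z_{\mu,\nu}$ at a point $(b_i)$ with $b_i>a_i$, where
\[
Z_{\mu,\nu}=\int_{\prod_i(a_i,b_i)}\exp\Big(-\mu\sum_i(\tau_i-a_i)-\nu\sum_i(b_i-\tau_i)-sO_I\Big)\,d\tau .
\]
Here $\tau_i$ is the time at which customer $i$ changes station. We must show that $Z_{\mu,\nu}=Z_{\nu,\mu}$.

Between consecutive arrival or departure epochs, the set $K$ of customers present is fixed. Let $q=|K|$. Encode the set $J\subseteq K$ of customers at the second station by the monomial $x_J=\prod_{i\in J}x_i$, and put $j=|J|$. On the span $V_K$ of these monomials define
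\[
Xx_J=\sum_{i\in K\setminus J}x_{J\cup\{i\}},\qquad \partial=\sum_{i\in K}\frac{\partial}{\partial x_i},\qquad H_{\mu,\nu}x_J=Xx_J-e_{\mu,\nu}(j)x_J,
\]
where
\[
e_{\mu,\nu}(j)=\mu(q-j)+\nu j+s\binom q2-sj(q-j).
\]
The integrand of $Z_{\mu,\nu}$ decays at rate $e_{\mu,\nu}(j)$ in state $J$, and $X$ sums over the possible changes of station. Expanding $e^{rH_{\mu,\nu}}$ in the number of changes shows that $Z_{\mu,\nu}$ is obtained from $1\in V_\emptyset$ by applying the following maps in chronological order:
\begin{itemize}
\item the inclusion $V_K\to V_{K\cup\{i\}}$ when customer $i$ arrives;
\item $\partial/\partial x_i:V_K\to V_{K\setminus\{i\}}$ when customer $i$ departs;
\item $e^{rH_{\mu,\nu}}$ for each interval of length $r$ between these epochs.
\end{itemize}
On each $V_K$ define the finite sum
\[
\mathcal R=\sum_{m\ge0}c_m\frac{\partial^m}{m!},\qquad c_0=1,\qquad c_{m+1}=(\mu-\nu-sm)c_m .
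\]
This operator commutes with the arrival and departure maps and is the identity on $V_\emptyset$. It therefore remains to show that $\mathcal RH_{\mu,\nu}=H_{\nu,\mu}\mathcal R$.

A direct count gives $(\partial X-X\partial)x_J=(q-2j)x_J$, and iterating gives
\[
(\partial^{m+1}X-X\partial^{m+1})x_J=(m+1)(q-2j+m)\,\partial^mx_J .
\]
Moreover, $e_{\mu,\nu}(j)-e_{\nu,\mu}(j-m)=(\mu-\nu-sm)(q-2j+m)$. Hence
\[
(\mathcal RH_{\mu,\nu}-H_{\nu,\mu}\mathcal R)x_J=\sum_{m\ge0}(q-2j+m)\big(c_{m+1}-(\mu-\nu-sm)c_m\big)\frac{\partial^mx_J}{m!}=0.\qedhere
\]
\end{proof}

\subsection{Weighted Sums over Different Customer Pairs}

One might expect the whole array $(O_{i,j})$ to have an invariant law. It does not, and Proposition \ref{group} accounts for every weighted sum that does.

\begin{theorem}\label{weights}
Suppose the rates are not all equal. Let $W=\sum_{i<j}w_{ij}O_{i,j}$ be a sum over finitely many customers, with real weights $w_{ij}=w_{ji}$. The following are equivalent.
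\begin{enumerate}
\item[(i)] The law of $W$ is invariant for all deterministic arrival times, in any order of arrival.
\item[(ii)] The variance of $W$ is invariant for all such arrival times.
\item[(iii)] The customers can be partitioned into groups so that $w$ is constant on the pairs within each group and zero on all other pairs.
\end{enumerate}
\end{theorem}
\begin{proof}
Disjoint groups are independent, so Proposition \ref{group} shows that (iii) implies (i). Clearly (i) implies (ii).

Assume (ii). Each $O_{i,j}$ has an invariant law, so $\E W^2$ is invariant. Choose any three customers and label them $1,2,3$. Send the other arrival times to infinity and away from each other. By \eqref{bound} and dominated convergence, we may assume that only these three customers exist. For arrival times $a=(a_1,a_2,a_3)$, let
\[
C_1(a)=\E[O_{1,2}O_{1,3}],\quad C_2(a)=\E[O_{1,2}O_{2,3}],\quad C_3(a)=\E[O_{1,3}O_{2,3}].
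\]

We first show that the function $C_1$ determines $\mu_1$. Since $\int O_{1,3}\,da_3=\sum_\ell S_1^{(\ell)}S_3^{(\ell)}$, we have
\[
\int_{\mathbb R} C_1(0,t,a_3)\,da_3=\E_t\Big[O\sum_jS_1^{(j)}/\mu_j\Big].
\]
Repeating the proof of Lemma \ref{fourier} with this weight on customer 1, we find that the Fourier transform in $t$ is
\[
\sum_{\ell=1}^N|\hat p_\ell(\ii\omega)|^2\Big(\sum_{j\le\ell}\frac1{\mu_j(\mu_j+\ii\omega)}+\sum_{j\ge\ell}\frac1{\mu_j^2}\Big).
\]
Here $|\hat p_1(\ii\omega)|^2=1/(\mu_1^2+\omega^2)$, and $|\hat p_\ell(\ii\omega)|^2$ is of order $\omega^{-2\ell}$. So the imaginary part is asymptotic to $-1/(\mu_1\omega^3)$ as $\omega\to\infty$, which determines $\mu_1$.

Now take two orders with different first rates, and let $\delta_i(a)$ be the difference between their values of $C_i(a)$. Then $\delta(a)=(\delta_1,\delta_2,\delta_3)\ne0$ for some $a$. For every $a$, Proposition \ref{group} and (ii) respectively give
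\[
\delta_1+\delta_2+\delta_3=0,\qquad w_{12}w_{13}\delta_1+w_{12}w_{23}\delta_2+w_{13}w_{23}\delta_3=0.
\]
Permuting the arrival times permutes the coordinates of $\delta$. The permutations of a nonzero vector with sum zero span the plane of all vectors with sum zero. Therefore $w_{12}w_{13}=w_{12}w_{23}=w_{13}w_{23}$. So whenever two weights in a triangle are nonzero, all three are equal. This gives (iii), the groups being the connected components of the graph of nonzero weights.
\end{proof}

In particular, $O_{1,2}+O_{1,3}+O_{2,3}$ has an invariant law, but the exposure $O_{1,2}+O_{1,3}$ of a single customer in general does not.

\section{General Stations}\label{general}

\subsection{The Mean Overlap Time}

Let $F$ have finite mean $m_F$ and Laplace transform $f$. Its renewal measure $U_F=\sum_{r\ge0}F^{*r}$ has Laplace transform $u=1/(1-f)$. Recall that $F$ is arithmetic with span $d_F$ if $d_F$ is the largest number whose multiples carry $F$. Define
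\[
(\theta_F,\Lambda_F)=
\begin{cases}
\big(d_F/m_F,\ (d_F/m_F)\sum_{r\ge0}\delta_{rd_F}\big)&\text{if $F$ is arithmetic,}\\[2pt]
\big(0,\ m_F^{-1}\,\mathrm{Leb}_{[0,\infty)}\big)&\text{otherwise.}
\end{cases}
\]
Thus $\Lambda_F$ is the approximation to $U_F$ given by Blackwell's theorem. We call $U_F-\Lambda_F$, a signed measure on bounded sets, the \emph{renewal remainder}. Its mass at zero is $1-\theta_F$. We also use the normalized spectral density of the renewal process \cite{dvj},
\[
\sigma_F(\omega)=\frac{1-|f(\ii\omega)|^2}{|1-f(\ii\omega)|^2}=2\Re u(\ii\omega)-1 .
\]
It is defined off the set $Z_F=\{\omega:f(\ii\omega)=1\}$, which is $(2\pi/d_F)\mathbb Z$ in the arithmetic case and $\{0\}$ otherwise. For a second distribution $G$, we write $g$ and $v$ in place of $f$ and $u$.

\begin{theorem}\label{mean}
For stations with finite means, the following are equivalent.
\begin{enumerate}
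\item[(i)] $\E O_{n,n+k}$ is invariant for every $k\ge1$.
\item[(ii)] The functions $\sigma_{F_1},\dots,\sigma_{F_N}$ agree almost everywhere.
\item[(iii)] All stations have the same renewal remainder.
\end{enumerate}
\end{theorem}
\begin{proof}
Place $F,G$ at positions $\ell,\ell+1$, and compare this order with the one in which they are exchanged. By Lemma \ref{fourier}, the Fourier transform of $\E_tO$ in the first order minus that in the second is
\begin{equation}\label{swap}
\omega^{-2}\,|1-f|^2\,|1-g|^2\,(\sigma_G-\sigma_F)\prod_{j<\ell}|f_j|^2,
\end{equation}
with all transforms evaluated at $\ii\omega$. By Lemma \ref{lag}, continuity and evenness, (i) is equivalent to invariance of $\E_tO$ for all real $t$. The product in \eqref{swap} is nonzero on a dense set, so (i) and (ii) are equivalent.

For (iii) we use the Herglotz representation. A positive harmonic function $\psi$ on $\Re z>0$ with $\psi(x)/x\to0$ as $x\to\infty$ is the Poisson integral of a positive measure on the imaginary axis. On intervals to which $\psi$ extends continuously, this measure has density $\psi$. Its mass at a point $\ii\omega$ is $\pi\lim_{x\downarrow0}x\psi(x+\ii\omega)$.

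For $\psi=\Re u-\frac12$, the measure has density $\sigma_F/2$ off $Z_F$ and mass $\pi/m_F$ at each point of $Z_F$. The Laplace transform $\hat\Lambda_F(z)$ is $\theta_F/(1-e^{-d_Fz})$ or $1/(m_Fz)$. So for $\psi=\Re\hat\Lambda_F-\theta_F/2$, the measure consists of the same point masses and nothing else. Subtracting,
\begin{equation}\label{herglotz}
\Re(u-\hat\Lambda_F)-\tfrac12(1-\theta_F)\quad\text{is the Poisson integral of }\sigma_F/2 .
\end{equation}

Suppose that $\sigma_F=\sigma_G$ almost everywhere. Then $u-\hat\Lambda_F+\theta_F/2$ and $v-\hat\Lambda_G+\theta_G/2$ have the same real part. Both are analytic and real on the positive axis, so they are equal. Letting $z\to+\infty$ gives $1-\theta_F/2=1-\theta_G/2$. Hence $u-\hat\Lambda_F=v-\hat\Lambda_G$, and the remainders agree. Conversely, equal remainders have equal masses at zero, so $\theta_F=\theta_G$, and \eqref{herglotz} gives $\sigma_F=\sigma_G$ almost everywhere.
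\end{proof}

The same computation identifies a best order when the spectral densities are comparable.

\begin{corollary}\label{best}
Assume finite means. If $\sigma_{F_1}\ge\dots\ge\sigma_{F_N}$ almost everywhere, then this order minimizes $\E O_{n,n+1}$. In every order, however, $\sum_{k\ge1}\E O_{n,n+k}=\frac\lambda2\sum_\ell m_{F_\ell}^2$.
\end{corollary}
\begin{proof}
By Parseval's identity, $\E O_{n,n+1}$ is the integral of the transform in Lemma \ref{fourier} against $\lambda^2/(2\pi(\lambda^2+\omega^2))>0$. By \eqref{swap}, sorting the stations by adjacent exchanges never increases it. The sum over $k$ equals $\lambda\int_0^\infty\E_tO\,dt$, which we evaluate by letting $\omega\to0$ in Lemma \ref{fourier}.
\end{proof}

For example, $\sigma=1$ for exponential service and $\sigma=0$ for deterministic service. In a line made of these two types, consecutive customers overlap least on average when the deterministic stations come last.

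\subsection{Two Stations}

\begin{theorem}\label{two}
Consider two stations with distributions $F\ne G$ and finite means. Suppose that $\E O_{n,n+k}$ and $\Pb(O_{n,n+k}=0)$ are invariant for every $k\ge1$. Then $F$ and $G$ are both exponential or both deterministic.
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Any Number of Stations}\label{anyN}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{(a) implies (b), and (b) implies (c).} Equal distributions need no argument, and exponential ones are covered by Proposition \ref{group}. With constant service times $d_\ell$, lags never change, so $O_{i,j}=\sum_\ell(d_\ell-|A_i-A_j|)^+$ and $D_i^{(N)}=A_i+\sum_\ell d_\ell$. Both are invariant. Statement (c) follows from (b) by conditioning on the arrivals.

\emph{(c) implies (a).} For $N=2$ with finite means, this follows from Theorem \ref{two}. Now let $N$ be arbitrary and assume an exponential moment. By \eqref{bound}, each function $t\mapsto\E_tO^r$ with $r\ge1$ is bounded, continuous and integrable. By Lemma \ref{lag} and evenness, it is invariant for all real $t$.

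Choose two stations, with distributions $F$ and $G$, and place them last. Let $O'$ be the overlap accumulated in the first $N-2$ stations. The lag on leaving those stations is $t+Y$, where $Y=\sum_{j\le N-2}(S_2^{(j)}-S_1^{(j)})$. Let $\Delta_r(t)$ be the difference between the values of $\E_tO^r$ in the two-station lines $(F,G)$ and $(G,F)$, so that $\Delta_0=0$. Exchanging the last two stations of the long line gives
\[
\sum_{j=0}^r\binom rj\E_t\big[(O')^{r-j}\Delta_j(t+Y)\big]=0,\qquad t\in\mathbb R .
\]
If $\Delta_0,\dots,\Delta_{r-1}$ vanish, this reads $\E\Delta_r(t+Y)=0$. The Fourier transform of $\Delta_r$, multiplied by $\prod_{j\le N-2}|f_j(\ii\omega)|^2$, is therefore zero. That transform is continuous and the product is nonzero on a dense set, so $\Delta_r=0$.

By induction, $O_{n,n+k}$ has the same moments in the lines $(F,G)$ and $(G,F)$. It has an exponential moment by \eqref{bound}, so it has the same law. By Theorem \ref{two}, any two distinct distributions among $F_1,\dots,F_N$ are both exponential or both deterministic. This gives (a).

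\emph{(b) implies (a).} Consider the line with distributions $\tilde F_\ell(dx)=e^{-x}F_\ell(dx)/f_\ell(1)$. These have exponential moments, and in this line
\[
\tilde\Pb_t(O\in\cdot\,)=\E_t\big[e^{-T_1-T_2};\,O\in\cdot\,\big]\Big/\prod_\ell f_\ell(1)^2 .
\]
By (b), the right side is invariant. So the new line satisfies (c), and hence (a). Undoing the exponential weight preserves each of the three cases in (a).
\end{proof}

\section{Numerical Examples}\label{examples}

Table \ref{table} lists exact values for three two-station lines, computed from Lemma \ref{zero} and the proof of Lemma \ref{fourier}. The last two lines show that neither hypothesis of Theorem \ref{two} can be dropped.

\begin{enumerate}
\item $F$ and $G$ are exponential with rates 1 and 2.
\item $F$ and $G$ have tails $\frac23e^{-x}+\frac13e^{-4x}$ and $\frac13e^{-2x}+\frac23e^{-5x}$. Then
\[
zu(z)=\frac{(z+1)(z+4)}{z+3},\qquad zv(z)=\frac{(z+2)(z+5)}{z+3}=zu(z)+2 .
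\]
So the renewal remainders agree, and $\E O_{n,n+k}$ is invariant for all $k$.
\item $F$ is the constant 1, and $G$ is the law of 1 plus a rate 1 exponential. In either order, the variable in Lemma \ref{zero} has law $G$. So $\Pb(O_{n,n+k}=0)$ is invariant for all $k$.
\end{enumerate}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|}
\hline
Example & Order & $\E O_{n,n+1}$ & $\Pb(O_{n,n+1}=0)$\\ \hline
1 & either & $11/36$ & $4/9$\\ \hline
2 & $(F,G)$ & $2713/16200$ & $2016/3645$\\
2 & $(G,F)$ & $2713/16200$ & $2009/3645$\\ \hline
3 & $(F,G)$ & $3/4+3/(2e)$ & $1/(2e)$\\
3 & $(G,F)$ & $1/4+5/(2e)$ & $1/(2e)$\\ \hline
\end{tabular}
\caption{Exact values for consecutive customers when $\lambda=1$.}\label{table}
\end{table}

\section{Conclusion}\label{conclusion}

Departure times cannot detect the order of infinite server stations. Together with total overlap times they can, unless the stations are identically distributed, all exponential, or all deterministic. For pair overlaps alone and $N\ge3$, our proof uses an exponential moment in order to pass from the long line to two stations. We expect that this assumption can be removed, but we have not proved it.

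\begin{conjecture}
In Theorem \ref{main}, (c) implies (a) for every $N$ whenever the service times have finite means.
\end{conjecture}

It would also be interesting to find the order that minimizes $\E O_{n,n+1}$ when the spectral densities in Corollary \ref{best} cross, and to study the same classification for stations with finitely many servers.

\appendix
\section{Appendix}

We prove Theorem \ref{two}. Let $S,S'\sim F$ and $R,R'\sim G$ be independent. By Theorem \ref{mean}, invariance of the means gives
\begin{equation}\label{M}
U_F-\Lambda_F=U_G-\Lambda_G .
\end{equation}
By Lemmas \ref{lag} and \ref{zero}, invariance of the probabilities of no overlap gives
\begin{equation}\label{Z}
S+(R-S')^+\eqd R+(S-R')^+ .
\end{equation}
Comparing the masses at zero in \eqref{M} gives $\theta_F=\theta_G$. So either both distributions are arithmetic or neither is.

\subsection{Proof for Case I: Arithmetic Service Times}

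If $d_F=d_G$, then $\Lambda_F=\Lambda_G$, so $U_F=U_G$ and $F=G$, which is excluded. By symmetry, assume $d_F<d_G$. The right side of \eqref{M} has no mass at $d_F$, so $\Pb(S=d_F)=\theta_F>0$.

The right side of \eqref{Z} is at least $d_G$. The left side equals $d_F$ with probability $\theta_F\Pb(R\le S')$. Hence $R>S'$ almost surely, and likewise $R'>S$. Now \eqref{Z} reads $S+R-S'\eqd R$, so $|f|^2g=g$ on the imaginary axis. Thus $|f(\ii\omega)|=1$ near $\omega=0$, and $F$ is deterministic. It follows that $\theta_G=\theta_F=1$, that is, $m_G=d_G$. So $G$ is deterministic too. \qed

\subsection{Proof for Case II: Non-Arithmetic Service Times}

We will apply the following form of Liouville's theorem twice.

\begin{lemma}\label{liouville}
Let $\phi$ be analytic on $\Re z>0$ and continuous on $\Re z\ge0$, with constant real part on the imaginary axis. If $|\phi(z)|\le C(1+|z|)(1+1/\Re z)^2$ for $\Re z>0$, then $\phi$ is a polynomial of degree at most one.
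\end{lemma}
\begin{proof}
After subtracting a constant and enlarging $C$, we may assume that the real part is zero on the axis. Schwarz reflection extends $\phi$ to an entire function that obeys the same bound with $|\Re z|$. On the circle $|z|=r\ge1$ we have $|1+z^2/r^2|=2|\Re z|/r$, so
\[
\big|\phi(z)(1+z^2/r^2)^2\big|\le4C(1+r)^3/r^2\le32Cr .
\]
By the maximum principle, $|\phi(z)|\le64Cr$ for $|z|\le r/2$. An entire function of at most linear growth has degree at most one.
\end{proof}

\emph{Step 1: a common factor.} Taking Laplace transforms in \eqref{M} gives
\begin{equation}\label{uv}
u(z)-v(z)=\frac cz,\qquad c=\frac1{m_F}-\frac1{m_G}.
\end{equation}
Here $c\ne0$ because $F\ne G$. Since neither distribution is arithmetic, $u$ and $v$ are finite, nonzero and continuous on $\{\Re z\ge0\}\setminus\{0\}$. On this set, \eqref{uv} gives $f-g=c/(zuv)$, which never vanishes.

Let $\phi_+(z)=\E e^{-z(R-S)^+}$ and $\phi_-(z)=\E e^{-z(S-R)^+}$. Then \eqref{Z} says that $f\phi_+=g\phi_-$. Define
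\[
h=\frac{\phi_--\phi_+}{f-g}=\frac{zuv}{c}\,(\phi_--\phi_+).
\]
From $f\phi_+=g\phi_-$ we obtain
\begin{equation}\label{factor}
\phi_+=gh,\qquad \phi_-=fh .
\end{equation}
Near zero we have $h=\phi_+/g$. So $h$ is analytic on $\Re z>0$ and continuous on $\Re z\ge0$, with $h(0)=1$. For $x=\Re z>0$, concavity gives
\[
|1-f(z)|\ge1-f(x)\ge(1-f(1))\min(x,1),
\]
and the same holds for $g$. Therefore both $h$ and $z(u+v)$ satisfy the growth bound in Lemma \ref{liouville}.

\emph{Step 2: the real part of $h$ on the axis.} Let $z=\ii\omega\ne0$. For real $y$ we have $e^{-zy^+}+e^{z(-y)^+}=1+e^{-zy}$. Taking $y=R-S$ and using \eqref{factor} gives
\[
gh+\bar f\,\bar h=1+g\bar f .
\]
With $\eta=h-1$, this becomes $g\eta+\bar f\bar\eta=(1-g)(1-\bar f)$. Multiply by $\bar uv$, and use $gv=v-1$ and $\bar f\bar u=\bar u-1$. The result is
\begin{equation}\label{key}
2\bar uv\,\Re\eta-\bar u\eta-v\bar\eta=1 .
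\end{equation}
By \eqref{uv}, we may write $u=\rho+\ii\xi_1$ and $v=\rho+\ii\xi_2$ with $\rho,\xi_1,\xi_2$ real, where $\xi_2-\xi_1=c/\omega$ and $2\rho-1=\sigma_F(\omega)$. The imaginary part of \eqref{key} is
\[
(2\rho-1)(\xi_2-\xi_1)\Re\eta=0 .
\]
A non-arithmetic distribution is not a point mass, so $|f(\ii\omega)|<1$, and hence $\sigma_F(\omega)>0$, outside a discrete set. By continuity, $\Re\eta=0$ on the whole axis. The real part of \eqref{key} now reads
\begin{equation}\label{realpart}
-(\xi_1+\xi_2)\Im\eta=1 .
\end{equation}

\emph{Step 3: identifying the distributions.} By Lemma \ref{liouville} and Step 2, $h(z)=1+\kappa z$ for a real constant $\kappa$. Thus $\Im\eta=\kappa\omega$. Then \eqref{realpart} shows that $\kappa\ne0$ and that on the imaginary axis
\[
\Re\big[z(u+v)\big]=-\omega(\xi_1+\xi_2)=1/\kappa .
\]
Because the means are finite, $z(u+v)$ extends continuously to $z=0$. A second application of Lemma \ref{liouville} shows that $z(u+v)$ has degree at most one. Since $z(u-v)=c$, so do $zu$ and $zv$.

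Finally, $zu(z)\to1/m_F$ as $z\to0$, and $u(z)\to1$ as $z\to+\infty$. Hence $u(z)=1+1/(m_Fz)$, which means that $f(z)=1/(1+m_Fz)$. In the same way, $g(z)=1/(1+m_Gz)$. Both distributions are exponential. \qed

\end{document}
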